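# NONPARAMETRIC ESTIMATION OF TIME-DEPENDENT DRIFTS IN INTERACTING PARTICLE SYSTEMS AT ANY SAMPLING FREQUENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ interacting particles on the line at $n+1$ equidistant times of a fixed interval $[0,T]$. Their drift depends on time in an unknown way. When the mean-field drift $b(t,x)$ is the gradient of a periodic potential and has integer Sobolev regularity $s\ge 3$, we prove that its minimax squared $\mathbb L^2$-risk has order
$$N^{-s/(s+1)}+(Nn)^{-s/(s+2)}+(n^2+n\log N)^{-s},$$
uniformly in $N$ and $n$. A penalized likelihood estimator attains this order without knowledge of $s$. In particular, the whole history of the drift can be estimated from the initial and final positions, at the exact rate $(\log N)^{-s}$. The main tool is a stability inequality which bounds the drift inside a sampling interval in terms of the transition kernel across it, with no smallness assumption. We then consider the drift $\alpha(t)x-\beta(t)\int\phi(x-y)\mu(dy)$. For a localized interaction $\phi$, two observation times suffice to estimate both $\alpha$ and $\beta$, although this is impossible for a linear interaction.

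**Keywords and phrases:** Interacting particle systems, time-dependent drift, discrete observations, minimax rates, adaptive estimation, inverse problems.

## 1. Introduction

Inference for large systems of interacting diffusions goes back to Kasonga (1990), and its nonparametric side has developed quickly in recent years. For continuous observations, Della Maestra and Hoffmann (2022) estimate the mean-field drift as a function of time and space, Yao *et al.* (2022) study maximum likelihood, and Belomestny *et al.* (2024) estimate the interaction function. Discrete observations with a vanishing step are treated by Amorino *et al.* (2023, 2026).

Comte and Genon-Catalot (2022) estimate two unknown functions of time in the system
$$dX_i^N(t)=\Big\{\alpha(t)X_i^N(t)-\frac{\beta(t)}N\sum_{j=1}^N\phi\big(X_i^N(t)-X_j^N(t)\big)\Big\}dt+dW_i(t),\tag{1}$$
with $\phi(x)=x$ and continuous observation of $[0,T]$. Their concluding section raises the problems of a general $\phi$ and of discrete observations, with a small or a fixed step.

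A fixed step seems incompatible with coefficients that vary freely in time. The low frequency theory of Gobet *et al.* (2004) and Nickl (2024) relies on time homogeneity. In functional data analysis, a common grid of $n$ points leaves an error $n^{-2s}$ however many curves are observed (Cai and Yuan, 2011). Likewise, when $\phi(x)=x$, each transition of (1) depends on $(\alpha,\beta)$ through four numbers only. We show that this saturation does not occur for periodic or localized forces, and in the periodic case we determine exactly what replaces it.

In this paper, we consider the system
$$dX_i^N(t)=\frac1N\sum_{j=1}^NF\big(t,X_i^N(t),X_j^N(t)\big)dt+dW_i(t),\qquad i=1,\dots,N,\tag{2}$$
where the $W_i$ are independent Brownian motions and the initial values are *i.i.d.* and independent of them. The data are the real numbers $X_i^N(t_j)$, with $t_j=j\Delta$, $\Delta=T/n$ and $0\le j\le n$. No relation between $N$ and $n$ is imposed. Our main result, Theorem 2, gives the minimax squared $\mathbb L^2$-risk for a periodic mean-field drift of regularity $s$:

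| Number of sampling intervals | Minimax rate |
|---|---|
| $1\le n\le\log N$ | $(n\log N)^{-s}$ |
| $\log N\le n\le N^{1/(2s+3)}$ | $n^{-2s}$ |
| $N^{1/(2s+3)}\le n\le N^{1/(s+1)}$ | $(Nn)^{-s/(s+2)}$ |
| $n\ge N^{1/(s+1)}$ | $N^{-s/(s+1)}$ |

The last exponent is the one found by Della Maestra and Hoffmann (2022) for pointwise estimation from continuous observations. To our knowledge, the other three regimes and the thresholds are new. Theorem 3 returns to (1), with a localized $\phi$ and $n=1$.

The first regime is a nonlinear inverse problem. The closest results concern uniqueness. Caro and Ruiz (2023) for the Schrödinger equation, and Alberola *et al.* (2026) for the heat equation, show that the initial-to-final map determines a time-dependent potential with super-exponential decay, in dimension at least two. In dimension one, the scattering theory of the KP-II equation determines a real, exponentially decaying potential of the heat operator from its scattering data (Ablowitz *et al.*, 1983; Grinevich, 1997). Estimation requires a quantitative inequality, with the right exponent and with constants uniform in $\Delta$. This is Theorem 1.

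Like these works, we test against complex exponential solutions, an idea familiar from Sylvester and Uhlmann (1987). We construct the solutions in the space of Bargmann (1961) for the time variable, which gives a single Fourier majorant for all values of the spectral parameter. We then localize in time with an exponential weight, selected by a one-dimensional form of an idea of Wolff (1992).

Assumptions and stability inequalities are stated in Section 2. The adaptive estimator and the minimax theorem are in Section 3, and model (1) is studied in Section 4. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2. Assumptions and preliminary properties

Fix $T>0$ and $L\ge2\pi$, and set $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\|\cdot\|$ for the $\mathbb L^2$-norm on the domain under consideration, and $\|f\|_{H^s}^2$ for the sum of the squared norms of all derivatives of order at most $s$. Positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend only on $T,L,s$.

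### 2.1. The mean-field drift

The McKean–Vlasov limit of (2) (Sznitman, 1991) is
$$dX(t)=b(t,X(t))dt+dW(t),\qquad b(t,x)=\mathbb E\,F(t,x,X(t)).\tag{3}$$
For an integer $s\ge3$, let
$$\mathcal B_s=\Big\{b:\ \|b\|_{H^s([0,T]\times\mathbb T)}\le L,\ \int_{\mathbb T}b(t,x)dx=0\text{ for all }t\Big\}.$$
We use the following assumptions.

**[H1]** $F$ is continuous and $L$-Lipschitz in each space variable, and $|F(t,x,y)-F(t,x,y')|\le L$.

**[H2]** $X(0)$ modulo $2\pi$ has a density with values in $[1/L,L]$.

**[H3]** $b\in\mathcal B_s$.

An example, for $L$ large enough, is $F=\alpha(t)U'(x)-\beta(t)\Phi'(x-y)$ with smooth periodic $U,\Phi$ and $\alpha,\beta\in C^s$. This includes the Kuramoto model with time-varying coupling.

Some normalization of the spatial mean of $b$ is necessary. Indeed, adding to all particles a deterministic function that vanishes at the $t_j$ changes the drift but not the data.

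Let $\mathbb P$ be the law of system (2), and $\overline{\mathbb P}$ the law of $N$ independent copies of (3). Comparisons of the following kind are due to Lacker (2018) and Della Maestra and Hoffmann (2022). We include a short proof.

**Proposition 1.** *Under* [H1]*, $\mathbb P(A)\le C\,\overline{\mathbb P}(A)^c$ for every event $A$, and $\mathrm{KL}(\overline{\mathbb P},\mathbb P)\le C$.*

### 2.2. Transition densities

Consider one time interval of length $\Delta\le T$, translated to $[0,\Delta]$. Let $\mathbb G$ be $\mathbb T$ or $\mathbb R$, with dual group $\widehat{\mathbb G}=\mathbb Z$ or $\mathbb R$. Call a drift $b=\partial_xB$ on $[0,\Delta]\times\mathbb G$ *$\Lambda$-admissible* if the following two conditions hold.

- The functions $B,\partial_tB,b,\partial_xb$ are continuous and bounded by $\Lambda$.
- Each of the functions $V^\pm=\partial_tB+\frac12(b^2\pm\partial_xb)$ equals $\int e^{i(\eta t+\xi x)}\mathfrak m(d\eta,d\xi)$ for a complex measure $\mathfrak m$ on $\mathbb R\times\widehat{\mathbb G}$ of total variation at most $\Lambda$.

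An $H^2$ function of $(t,x)$ has an extension with integrable Fourier transform. Hence the elements of $\mathcal B_3$ are admissible on every sampling interval, with $\Lambda$ depending only on $T,L$. For them we take $B=\partial_x^{-1}b$, the primitive with zero mean.

Let $g_t$ be the $\mathcal N(0,t)$ density. By the formulas of Girsanov and Itô, the transition density on $\mathbb R$ of an admissible drift is
$$p(t,x,y)=g_t(y-x)\,e^{B(t,y)-B(0,x)}\,\mathbb E\exp\Big(-\int_0^tV^+\big(u,x+\tfrac ut(y-x)+W^\circ_u\big)du\Big),\tag{4}$$
where $W^\circ$ is a Brownian bridge on $[0,t]$. In particular $cg_t(y-x)\le p(t,x,y)\le Cg_t(y-x)$.

For two admissible drifts $b_1,b_2$, put $\delta=b_1-b_2$ and
$$h(x)^2=\int(\sqrt{p_1}-\sqrt{p_2})^2(\Delta,x,y)dy,\qquad D(x,y)=\int_{-\infty}^y(p_2-p_1)(\Delta,x,y')dy',$$
$$d(x)=\sup_{r\in\mathbb R}e^{r^2/(4\Delta)}|D(x,x+r)|.$$
We may write $D$ as an integral over the tail that does not contain $x$. The Gaussian bound and the Cauchy–Schwarz inequality then give
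$$d(x)\le Ch(x),\qquad d(x)\le C\sup_y|D(x,y)|^{1/2}.\tag{5}$$

For $b_1,b_2\in\mathcal B_3$, let $h_j$ be the function $h$ associated with $[t_j,t_{j+1}]$. Set
$$S(b_1,b_2)=\sum_{j=0}^{n-1}\|h_j\|^2_{\mathbb L^2(\mathbb T)},\qquad \|\delta\|_{(K)}^2=\|\partial_x^{-1}\delta\|^2+K^{-2}\|\partial_t\partial_x^{-1}\delta\|^2+K^{-4}\|\partial_x\delta\|^2,$$
where the norms in the second expression are over $[0,T]\times\mathbb T$.

**Lemma 1.** *Let $b_1,b_2\in\mathcal B_3$, with a common initial law satisfying* [H2]*. The squared Hellinger, Kullback and $\chi^2$ divergences between the two laws of $(X(t_j))_{0\le j\le n}$ all lie between $cS(b_1,b_2)$ and $CS(b_1,b_2)$. Moreover,*
$$S(b_1,b_2)\le C\min\big(\|\delta\|^2,\ n\|\delta\|_{(n)}^2\big).\tag{6}$$

### 2.3. Stability inequalities

The next two results go in the opposite direction to (6). In both, the norms of $\delta$ are over $[0,\Delta]\times\mathbb G$. Write $\|\delta\|_{2,1}^2=\int_0^\Delta(\int_{\mathbb G}|\delta|dx)^2dt$.

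**Theorem 1.** *Let $b_1,b_2$ be $\Lambda$-admissible on $[0,\Delta]\times\mathbb G$, with $\Delta\le T$. There is a constant $C$, depending only on $T$ and $\Lambda$, such that the following holds for every $\Omega\ge1$.*

(i) *If $\mathbb G=\mathbb T$, then*
$$\|\delta\|\le Ce^{C\Delta\Omega^2}\|d\|+C\Omega^{-1}\|\delta\|_{H^1}.$$

(ii) *If $\mathbb G=\mathbb R$, $d$ is integrable and $0<\rho\le1$, then*
$$\|\delta\|\le Ce^{C\Delta\Omega^2/\rho^2}\|d\|+C\Omega^{-1}\|\delta\|_{H^1}+C\sqrt\rho\,\|\delta\|_{2,1}.$$

On a short interval, spatial frequencies beyond $\Delta^{-1/2}$ can also be recovered at a polynomial cost, up to an error due to the variation in time.

**Proposition 2.** *There is $\Delta_0>0$, depending only on $T,L$, such that for $b_1,b_2\in\mathcal B_3$, on any interval of length $\Delta\le\Delta_0$ and for all $K\ge1$,*
$$\|\delta\|\le C(1+K\sqrt\Delta)\|h\|+C(\Delta+K^{-1})\|\delta\|_{H^1}.$$

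## 3. Adaptive estimation of $b(t,x)$

### 3.1. Estimation contrast

For $N\ge3$, define
$$K_s=\min\big(N^{1/(2s+2)},(Nn)^{1/(2s+4)}\big),\qquad E_s=K_s^2\max(1,K_s/n)^4.$$
Let $\mathcal G_s\subset\mathcal B_s$ be a $K_s^{-s-1}$-net of $\mathcal B_s$ for the norm $\|\cdot\|_{(K_s)}$, of minimal cardinality.

**Lemma 2.** *We have $\log|\mathcal G_s|\le CK_s^2$. For every $b\in\mathcal B_s$, some $b_0\in\mathcal G_s$ satisfies $NS(b,b_0)\le CE_s$.*

Let $p_j^{b'}$ be the transition density of the drift $b'$ over $[t_j,t_{j+1}]$. The contrast and the penalty are
$$U_N(b')=-\sum_{i=1}^N\sum_{j=0}^{n-1}\log p_j^{b'}\big(X_i^N(t_j),X_i^N(t_{j+1})\big),\qquad\mathrm{pen}(s')=\log|\mathcal G_{s'}|+E_{s'}+s'.$$
In the manner of Barron and Cover (1991), we define
$$(\widehat s,\widehat b)=\arg\min\big\{U_N(b')+4\,\mathrm{pen}(s'):\ 3\le s'\le N,\ b'\in\mathcal G_{s'}\big\}.$$
This estimator uses $T$ and $L$. It does not use $s$, the form of $F$ or the initial law.

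### 3.2. Rates of convergence

Let $\mathcal P_s$ be the set of systems (2) satisfying [H1]–[H3], and let
$$r_s(N,n)=N^{-s/(s+1)}+(Nn)^{-s/(s+2)}+(n^2+n\log N)^{-s}.$$

**Theorem 2.** *For every integer $s\ge3$, all $N\ge3$ and all $n\ge1$,*
$$c\,r_s(N,n)\le\inf_{\widetilde b}\sup_{\mathcal P_s}\mathbb E\|\widetilde b-b\|^2\le\sup_{\mathcal P_s}\mathbb E\|\widehat b-b\|^2\le C\,r_s(N,n).$$
*The norm is that of $\mathbb L^2([0,T]\times\mathbb T)$, and the infimum is over all estimators based on the $X_i^N(t_j)$.*

Thus adaptation costs no logarithmic factor. The rate $N^{-s/(s+1)}$ is reached if and only if $n$ is at least of order $N^{1/(s+1)}$.

## 4. Estimation of $(\alpha(t),\beta(t))$ from two observation times

We return to (1), observed only at times $0$ and $T$. Assumptions [H2] and [H3] are replaced by the following one, and constants may now depend on $\Phi$.

**[H4]** We have $\phi=\Phi'$, where $\Phi\not\equiv0$ is smooth and $|\Phi^{(l)}(x)|\le C_le^{-c_lx^2}$ for every $l\ge0$. The initial law has an unknown density $f_0$ with $L^{-1}e^{-Lx^2}\le f_0(x)\le Le^{-x^2/L}$.

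For an integer $s\ge3$, let
$$\Theta_s=\{\theta=(\alpha,\beta):\ \|\alpha\|_{C^{s-1}}\le L,\ \|\beta\|_{C^s}\le L,\ |\beta|\ge1/L\}.$$
Let $\Pi(\theta,\nu)$ be the law of $(X(0),X(T))$ for the McKean–Vlasov limit of (1) with initial law $\nu$. Let $\widehat\Pi_N$ be the empirical law of the observed pairs, $\widehat\nu_N$ its first marginal, and $\mathcal W_1$ the Wasserstein distance.

Call $\theta$ *acceptable* if $\mathcal W_1(\widehat\Pi_N,\Pi(\theta,\widehat\nu_N))<N^{-1/4}$. Take the largest $s'\in\{3,\dots,N\}$ for which $\Theta_{s'}$ contains an acceptable element. Let $(\widehat\alpha,\widehat\beta)$ be the first acceptable term of a fixed sequence that is dense in $\Theta_{s'}$ for the uniform norm. If there is no such $s'$, set $(\widehat\alpha,\widehat\beta)=(0,1)$.

**Theorem 3.** *Assume* [H4]*.*

(i) *If two triples $(\alpha_j,\beta_j,\phi_j)$, with $(\alpha_j,\beta_j)\in\Theta_3$, give the same law to $(X(0),X(T))$, then $\alpha_1=\alpha_2$ and $\beta_1(t)\phi_1(x)=\beta_2(t)\phi_2(x)$ for all $t,x$.*

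(ii) *If $\phi$ is known, then for every $s\ge3$, uniformly over $\Theta_s$ and $f_0$,*
$$\mathbb E\|\widehat\beta-\beta\|^2\le C(\log N)^{-s},\qquad\mathbb E\|\widehat\alpha-\alpha\|^2\le C(\log N)^{-(s-1)}.$$

(iii) *Polynomial rates are impossible in general. For $\Phi(x)=e^{-x^2}$ and large $N$, every estimator of $\beta$ has maximal squared risk at least $c(\log N)^{-8s}$.*

Compare this with $\phi(x)=x$, and set $\gamma=\alpha-\beta$. The empirical mean and the centered particles are then Ornstein–Uhlenbeck processes with coefficients $\alpha$ and $\gamma$. The law of the data depends only on $\int_0^T\alpha$, on $\int_0^T\exp(-2\int_0^t\alpha)dt$, and on the same two quantities for $\gamma$.

Now take $\phi(x)=x+\Phi'(x)$, with $\Phi$ known, even and as in [H4]. The centered process $X(t)-\mathbb EX(t)$ solves the limit equation with parameters $(\gamma,\beta,\Phi')$, so (i) applies with a larger $L$. An arbitrarily small perturbation of this form therefore makes both functions identifiable.

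## 5. Concluding remarks

Theorem 2 settles the rate of estimation of a periodic time-dependent mean-field drift at every sampling frequency. Theorem 3 shows that the loss of identifiability at a fixed step in the linear model disappears for localized interactions.

The exponents in Theorem 3 (ii) and (iii) do not match, and we do not claim that either is optimal. The results concern dimension one, a unit diffusion coefficient, and positions observed on the real line rather than modulo $2\pi$. The estimators establish what is statistically possible, and their efficient computation is not addressed.

## 6. Proofs

For a function on $[0,\Delta]\times\mathbb T$ with spatial Fourier coefficients $\hat f(t,k)$, let $[f]_p$ be the $\ell^p$-norm of the sequence $(\sup_t|\hat f(t,k)|)_k$. Young's inequality and the one-dimensional Sobolev inequality give
$$[f_1f_2]_p\le[f_1]_1[f_2]_p,\qquad[f]_2^2\le C\big(\Delta^{-1}\|f\|^2+\Delta\|\partial_tf\|^2\big).\tag{7}$$

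On a domain whose time length is bounded above and below, $\|\delta\|_{H^1}\le C\|\delta\|^{1-1/s}\|\delta\|_{H^s}^{1/s}$. Consequently, when $\|\delta\|_{H^s}\le C$,
$$\|\delta\|\le a+C\Omega^{-1}\|\delta\|_{H^1}\quad\Longrightarrow\quad\|\delta\|\le2a+C\Omega^{-s}.\tag{8}$$

### 6.1. Proof of Proposition 1

For $\mathbf x\in\mathbb R^N$, set $R_i(t,\mathbf x)=N^{-1}\sum_jF(t,x_i,x_j)-b(t,x_i)$. The map $R(t,\cdot)$ is $3L$-Lipschitz for the Euclidean norm. Couple the system $\mathbf X$ with independent copies $\overline{\mathbf X}$ of (3), using the same initial values and Brownian motions. Put
$$\Xi=\int_0^T|R(t,\mathbf X(t))|^2dt,\qquad\overline\Xi=\int_0^T|R(t,\overline{\mathbf X}(t))|^2dt.$$
Gronwall's lemma gives $\sup_t|\mathbf X(t)-\overline{\mathbf X}(t)|^2\le C\overline\Xi$, and hence $\Xi\le C\overline\Xi$.

Hoeffding's inequality, conditionally on $\overline X_i(t)$, gives $\mathbb E\exp(cNR_i^2(t,\overline{\mathbf X}(t)))\le2$. By Jensen's inequality in $(i,t)$, for a smaller $c$,
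$$\mathbb Ee^{c\overline\Xi}+\mathbb Ee^{c\Xi}+\mathbb E\sup_t|\mathbf X(t)-\overline{\mathbf X}(t)|^2\le C.\tag{9}$$
In particular $\mathrm{KL}(\overline{\mathbb P},\mathbb P)=\frac12\mathbb E\overline\Xi\le C$.

Under $\mathbb P$, we have $Z=d\mathbb P/d\overline{\mathbb P}=\exp(M_T+\Xi/2)$, where $M$ is a martingale with $\langle M\rangle_T=\Xi$. For small $a>0$, the Cauchy–Schwarz inequality gives
$$\overline{\mathbb E}Z^{1+a}=\mathbb EZ^a\le\big(\mathbb Ee^{(2a^2+a)\Xi}\big)^{1/2}\le C.$$
Hölder's inequality concludes the proof. □

### 6.2. Proof of Lemma 1

Write the likelihood ratio of the sampled path as a product, using (4). The factors involving $B$ telescope, and each remaining factor lies in $[e^{-C\Delta},e^{C\Delta}]$. The ratio is therefore bounded above and below, so the three divergences are comparable. The same holds for each transition.

By [H2] and (4), the density of $X(t)$ modulo $2\pi$ lies between two positive constants. The chain rule then shows that the Kullback divergence is comparable to $S$. By Girsanov's formula and data processing, it is at most $C\|\delta\|^2$.

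For the second bound in (6), work on one interval. Put $B=B_1-B_2$ and
$$V=V_1^+-V_2^+=\partial_tB+\tfrac12(b_1+b_2)\partial_xB+\tfrac12\partial_x^2B,\qquad\mathcal Mf(x,r)=\mathbb E\int_0^\Delta f\big(t,x+\tfrac{rt}\Delta+W_t^\circ\big)dt.$$
For $|a|,|a'|\le C\Delta$, we have $|e^{-a}-e^{-a'}+a-a'|\le C\Delta|a-a'|$. Thus (4) gives
$$|p_1-p_2|(\Delta,x,x+r)\le Cg_\Delta(r)\big\{|B(0,x)|+|B(\Delta,x+r)|+|\mathcal MV(x,r)|+\Delta\,\mathcal M|V|(x,r)\big\}.$$

By translation invariance, $\|\mathcal Mf(\cdot,r)\|\le\sqrt\Delta\|f\|$. Also $\|\mathcal M\partial_x^2B(\cdot,r)\|\le C[B]_2$, because
$$k^2\int_0^\Delta e^{-k^2t(\Delta-t)/(2\Delta)}dt\le8.$$
Using $h^2\le\int(p_1-p_2)^2/p_2$, inequality (7) and $\|\partial_xB\|^2\le\|B\|\|\partial_x^2B\|$, we obtain
$$\|h\|^2\le C\big(\Delta^{-1}\|B\|^2+\Delta\|\partial_tB\|^2+\Delta^3\|\partial_x^2B\|^2\big).$$
Summing over the intervals gives (6). □

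### 6.3. Proof of Theorem 1

We may assume that $\delta\ne0$ and that the right-hand side is finite. Set $\rho=1$ if $\mathbb G=\mathbb T$, and define
$$M=20\Lambda,\qquad C_1=\sum_{j\ge1}\frac{(2M)^jT^{j-1}}{\sqrt{j!}},\qquad q=\delta e^{B_1-B_2}=\partial_xe^{B_1-B_2}.$$

**Step 1: choice of a weight.** Let $\bar t(\lambda)$ and $v(\lambda)$ be the mean and variance of the probability measure on $[0,\Delta]$ proportional to $e^{-2\lambda t}\|q(t,\cdot)\|^2dt$. Since $\bar t'=-2v$, we have $\int_0^\infty v\le T/2$. Hence some $\lambda\in[0,TC_1^2/2]$ satisfies $v(\lambda)\le C_1^{-2}$.

Fix this $\lambda$, and put $t_*=\bar t(\lambda)$ and $Q=e^{-\lambda t}q$. Then
$$C_1\|(t-t_*)Q\|\le\|Q\|,\qquad c|\delta|\le|Q|\le C|\delta|,\qquad\|Q\|_{H^1}\le C\|\delta\|_{H^1}.\tag{10}$$

**Step 2: a uniformly small right inverse.** Let $\mathcal H$ be the Hilbert space of entire functions with norm
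$$\|f\|_{\mathcal H}^2=\frac{M^2}\pi\int_{\mathbb C}|f(t)|^2e^{-M^2|t-t_*|^2}\,d\mathrm{Re}\,t\;d\mathrm{Im}\,t.$$
The functions $M^j(t-t_*)^j/\sqrt{j!}$ form an orthonormal basis. In this basis one sees that $R_0f=\int_{t_*}^tf$ has operator norm $1/M$.

For $\sigma\in\mathbb C$, a change of variables shows that
$$\mathcal U_\sigma f(t)=e^{-\sigma(t-t_*)-|\sigma|^2/(2M^2)}f(t+\bar\sigma/M^2)$$
is unitary. It satisfies $(\partial_t+\sigma)\mathcal U_\sigma=\mathcal U_\sigma\partial_t$. Therefore $R_\sigma=\mathcal U_\sigma R_0\mathcal U_\sigma^{-1}$, which is strongly continuous in $\sigma$, satisfies
$$(\partial_t+\sigma)R_\sigma=\mathrm{Id},\qquad\|R_\sigma\|_{\rm op}=1/M\qquad\text{for every }\sigma\in\mathbb C.\tag{11}$$

**Step 3: exponential solutions.** Extend $V_1^+$ and $V_2^-$ to all real $t$ by their Fourier representations. For arbitrary $z,\zeta\in\mathbb C$, we construct solutions
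$$\tilde u=e^{zx+z^2t/2}a_z,\qquad\tilde w=e^{-\zeta x-\zeta^2t/2}a_\zeta^*$$
of
$$\partial_t\tilde u=\tfrac12\partial_x^2\tilde u-V_1^+\tilde u,\qquad-\partial_t\tilde w=\tfrac12\partial_x^2\tilde w-V_2^-\tilde w.\tag{12}$$

The first equation reads $(\partial_t-\frac12\partial_x^2-z\partial_x)a_z=-V_1^+a_z$. On a function $e^{i(\eta t+\xi x)}f(t)$, the operator on the left acts on $f$ as $\partial_t+\sigma$, with $\sigma=i\eta+\xi^2/2-iz\xi$.

Let $\mathfrak m$ be the measure representing $V_1^+$. For a sequence $\gamma$ of $l$ points of $\mathbb R\times\widehat{\mathbb G}$, let $(\eta_\gamma,\xi_\gamma)$ be its sum, and let $\sigma_j$ be the value of $\sigma$ at its $j$-th partial sum. Define
$$a_z(t,x)=\sum_{l\ge0}(-1)^l\int e^{i(\eta_\gamma t+\xi_\gamma x)}(R_{\sigma_l}\cdots R_{\sigma_1}1)(t)\,\mathfrak m^{\otimes l}(d\gamma).$$
By (11) and the bound $|f(t)|\le e^{M^2|t-t_*|^2/2}\|f\|_{\mathcal H}$, the series converges uniformly for bounded $t$. Its sum is continuous, and term-by-term differentiation shows that it solves the equation in the sense of distributions.

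We can rewrite it as
$$a_z(t,x)=\int e^{i(\eta_\gamma t+\xi_\gamma x)}f_{z,\gamma}(t)\,\pi_1(d\gamma),\qquad\|f_{z,\gamma}\|_{\mathcal H}\le1,\qquad\pi_1=\sum_{l\ge0}M^{-l}|\mathfrak m|^{\otimes l}.\tag{13}$$
The empty sequence contributes the constant $1$, and $\pi_1$ has mass at most $20/19$. The essential point is that $\pi_1$ does not depend on $z$.

The amplitude $a_\zeta^*$ must solve $(\partial_t+\frac12\partial_x^2-\zeta\partial_x)a^*_\zeta=V_2^-a^*_\zeta$. The same construction, with $\sigma=i\eta-\xi^2/2-i\zeta\xi$ and without the signs $(-1)^l$, gives (13) with a measure $\pi_2$.

Multiplying the two representations yields
$$a_za_\zeta^*-1=\int e^{i(\eta t+\xi x)}\sum_{j\ge0}c_j\,(t-t_*)^j\,d\pi_0,\qquad|c_j|\le\sum_{l=0}^j\frac{M^j}{\sqrt{l!(j-l)!}}\le\frac{(2M)^j}{\sqrt{j!}}.\tag{14}$$
Here $\pi_0$ is $\pi_1\otimes\pi_2$ with the pair of empty sequences removed, so its mass is at most $(20/19)^2-1<1/8$. The frequency $(\eta,\xi)$ is the sum of the two sequences. Only the coefficients $c_j$ depend on $z$ and $\zeta$.

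**Step 4: an integral identity.** Put $u=e^{B_1}\tilde u$ and $w=e^{-B_2}\tilde w$. These functions grow at most exponentially in $x$. Hence $\tilde u$ is given by the Feynman–Kac formula, and (4) yields
$$u(t,y)=\int_{\mathbb R}u(0,x)p_1(t,x,y)dx.$$
By interior parabolic regularity, $\partial_yw$ is continuous. A direct computation from (12) gives $\partial_tw+\frac12\partial_y^2w+\partial_y(b_2w)=0$. It follows that
$$\psi(t,y)=\int_0^yw(t,y')dy'-\int_0^t\big(\tfrac12\partial_yw+b_2w\big)(t',0)dt'$$
is a $C^{1,2}$ solution of the backward Kolmogorov equation for $b_2$, with $\partial_y\psi=w$.

Apply Itô's formula to $\psi$ under both drifts, subtract, and integrate by parts. This gives
$$\int_{\mathbb R}D(x,y)w(\Delta,y)dy=\int_0^\Delta\!\!\int_{\mathbb R}\delta(t,y)p_1(t,x,y)w(t,y)\,dy\,dt.$$
Suppose that $z-\zeta\in i\widehat{\mathbb G}$. Multiplying by $u(0,x)$ and integrating over $x\in\mathbb G$, we obtain
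$$\int_{\mathbb G}\int_{\mathbb R}u(0,x)D(x,y)w(\Delta,y)\,dy\,dx=\int_0^\Delta\!\!\int_{\mathbb G}q\,\tilde u\tilde w\,dy\,dt.\tag{15}$$
Fubini's theorem applies because $|u(0,x)w(t,y)|$ is bounded by a multiple of $e^{|z||x-y|}$, while $\delta$ and $d$ are integrable. When $\mathbb G=\mathbb T$, the integrands are invariant under $(x,y)\mapsto(x+2\pi,y+2\pi)$, so the domains $\mathbb T\times\mathbb R$ and $\mathbb R\times\mathbb T$ can be exchanged.

**Step 5: comparison with the Fourier transform.** The transform
$$\mathcal Ff(k,\omega)=(2\pi\Delta)^{-1/2}\int_0^\Delta\!\!\int_{\mathbb G}f\,e^{i(kx+\omega t)}dx\,dt,\qquad(k,\omega)\in\widehat{\mathbb G}\times\tfrac{2\pi}\Delta\mathbb Z,$$
is an $\mathbb L^2$ isometry. On the set $\mathcal R=\{\rho\le|k|\le\Omega,\ |\omega|\le\Omega\}$, choose
$$z=\frac{\omega+i\lambda}k+\frac{ik}2,\qquad\zeta=\frac{\omega+i\lambda}k-\frac{ik}2.$$
Then $z-\zeta=ik$, $(z^2-\zeta^2)/2=i\omega-\lambda$ and $|\zeta|\le C\Omega/\rho$.

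Let $I(k,\omega)$ be $(2\pi\Delta)^{-1/2}$ times the common value in (15). Its right-hand side shows that $I(k,\omega)=\mathcal F[Qa_za_\zeta^*](k,\omega)$. By (14),
$$|I-\mathcal FQ|\le\int\sum_{j\ge0}\frac{(2M)^j}{\sqrt{j!}}\Big|\mathcal F\big[(t-t_*)^je^{i(\eta t+\xi x)}Q\big]\Big|\,d\pi_0.$$
The parameters $z,\zeta$ no longer appear in this bound. Minkowski's inequality, the isometry and (10) give
$$\|I-\mathcal FQ\|_{\mathbb L^2(\mathcal R)}\le\tfrac18\big(\|Q\|+C_1\|(t-t_*)Q\|\big)\le\tfrac14\|Q\|.\tag{16}$$

**Step 6: the bound in terms of the kernels.** Put $D_r(x)=e^{B_1(0,x)-B_2(\Delta,x+r)}D(x,x+r)$, so that $\|D_r\|\le Ce^{-r^2/(4\Delta)}\|d\|$. The left-hand side of (15) gives
$$I(k,\omega)=(2\pi\Delta)^{-1/2}\int_{\mathbb R}e^{-\zeta r-\zeta^2\Delta/2}\int_{\mathbb G}e^{ikx}a_z(0,x)a_\zeta^*(\Delta,x+r)D_r(x)\,dx\,dr.$$
By (13), the modulus of the inner integral is at most
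$$C\int\Big|\int_{\mathbb G}e^{i(k+\xi)x}D_r(x)dx\Big|\,d(\pi_1\otimes\pi_2).$$
Its $\mathbb L^2$-norm in $k$ is therefore at most $C\|D_r\|$. For each $\omega$, the $\mathbb L^2$-norm of $I(\cdot,\omega)$ over $\rho\le|k|\le\Omega$ is thus bounded by
$$C\Delta^{-1/2}e^{C\Delta\Omega^2/\rho^2}\|d\|\int_{\mathbb R}e^{C\Omega|r|/\rho-r^2/(4\Delta)}dr.$$
There are at most $1+\Delta\Omega\le e^{\Delta\Omega^2}$ values of $\omega$. Computing the Gaussian integral, we obtain
$$\|I\|_{\mathbb L^2(\mathcal R)}\le Ce^{C\Delta\Omega^2/\rho^2}\|d\|.\tag{17}$$

**Step 7: the remaining frequencies.** The region $|k|>\Omega$ contributes at most $\Omega^{-1}\|\partial_xQ\|$ to $\|\mathcal FQ\|$. The region $|k|<\rho$ contributes nothing on $\mathbb T$, since $q$ is a spatial derivative. On $\mathbb R$, it contributes at most $\sqrt\rho\|Q\|_{2,1}$.

For $|\omega|>\Omega$, we integrate by parts in time. A real function $f\in H^1(0,\Delta)$ takes its mean value at some point, which implies $|f(\Delta)-f(0)|^2\le8\|f\|\|f'\|$. Moreover $\sum_{|\omega|>\Omega}\Delta^{-1}\omega^{-2}\le C/\Omega$. The contribution of this region is therefore at most
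$$\big(C\Omega^{-1}\|Q\|\|\partial_tQ\|+2\Omega^{-2}\|\partial_tQ\|^2\big)^{1/2}\le\tfrac14\|Q\|+C\Omega^{-1}\|\partial_tQ\|.$$

Add these contributions to (16) and (17). The two terms $\frac14\|Q\|$ are absorbed by $\|\mathcal FQ\|=\|Q\|$, and (10) gives both assertions. □

### 6.4. Proof of Proposition 2

The second inequality of (7), applied to $\partial_xb_j$ on $[0,T]$, and the Cauchy–Schwarz inequality show that $[b_j]_1\le C$. Define the periodic functions
$$f_j(t,y)=\int_{\mathbb R}p_j(t,x,y)dx,\qquad\Psi=b_1f_1-b_2f_2,\qquad J(t,\cdot)=\int_0^tg_{t-u}*\Psi(u,\cdot)du.$$
Duhamel's formula for $p_j$, integrated in $x$, gives
$$f_j=1-\partial_y\int_0^tg_{t-u}*(b_jf_j)du,\qquad\partial_yJ=f_2-f_1,\qquad J(\Delta,y)=\int_{\mathbb R}D(x,y)dx.$$
By (5) and Young's inequality, $\|J(\Delta,\cdot)\|\le C\sqrt\Delta\|h\|$. By the Cauchy–Schwarz inequality and $f_j\le C$, we also have $\|\partial_yJ(\Delta,\cdot)\|\le C\|h\|$.

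Let $\gamma_k=\int_0^\Delta e^{-k^2u/2}du$, so that $|k|\gamma_k\le\sqrt{2\Delta}$. For small $\Delta$, Picard iteration in the norm $[\cdot]_1$ gives $[f_j-1]_1\le C\sqrt\Delta$. Similarly, $[\partial_yJ]_2\le\sqrt{2\Delta}\,[\Psi]_2$. Since $\Psi-\delta=\delta(f_1-1)-b_2\partial_yJ$, it follows that for $\Delta$ small enough
$$[\Psi-\delta]_2\le C\sqrt\Delta\,[\delta]_2\le C\big(\|\delta\|+\Delta\|\partial_t\delta\|\big).$$

The number $\hat J(\Delta,k)/\gamma_k$ is a weighted time average of $\hat\Psi(\cdot,k)$. Hence
$$\sup_t|\hat\delta(t,k)|\le\frac{|\hat J(\Delta,k)|}{\gamma_k}+\sup_t|\hat\Psi-\hat\delta|(t,k)+\int_0^\Delta|\partial_t\hat\delta(t,k)|dt.$$
For $|k|\le K$, we have $1/\gamma_k\le C(\Delta^{-1}+K|k|)$. Take the $\ell^2$-norm over these $k$ and multiply by $\sqrt\Delta$. The other frequencies contribute at most $K^{-1}\|\partial_x\delta\|$. We obtain
$$\|\delta\|\le C(1+K\sqrt\Delta)\|h\|+C\sqrt\Delta\|\delta\|+C\Delta\|\partial_t\delta\|+K^{-1}\|\partial_x\delta\|.$$
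The second term is absorbed when $\Delta\le\Delta_0$. □

### 6.5. Proof of Lemma 2

Write $K=K_s$. Extend the elements of $\mathcal B_s$ to $2T$-periodic functions of time, by a bounded linear extension acting on $t$ only. Expand them in Fourier series, with space index $k\ne0$ and time index $l$. Set $u=|k|/K$ and $v=(|k|+|l|)/K$.

After rescaling the coordinates, it suffices to cover, by Euclidean balls of radius $2$, an ellipsoid with semi-axes
$$e_{k,l}=Cu^{-1}v^{-s}(1+v+u^2).$$
The constant $C$ also accounts for moving the centers into $\mathcal B_s$.

The coordinates with $e_{k,l}\le1$ have total norm at most $1$. By a volume comparison, the other coordinates admit a $1$-net with at most $\prod(3e_{k,l})$ points. Since $u\le v$ and $s\ge3$, the inequality $e_{k,l}>1$ implies $u\le C$, $v\le Cu^{-1/2}$ and $e_{k,l}\le Cu^{-s-1}$. Therefore
$$\log|\mathcal G_s|\le C\sum_{1\le k\le CK}K(K/k)^{1/2}\big(1+\log_+(K/k)\big)\le CK^2.$$

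Next, $\|\delta\|\le K\|\delta\|_{(K)}$ and $\|\delta\|_{(n)}\le\max(1,K/n)^2\|\delta\|_{(K)}$. By (6), the point $b_0$ of the net nearest to $b$ satisfies
$$NS(b,b_0)\le CE_s\min\big(NK^{-2s-2},NnK^{-2s-4}\big).$$
We use this bound when $K$ is the larger of $N^{1/(2s+2)}$ and $(Nn)^{1/(2s+4)}$ or the smaller: in either case one of the two terms of the minimum equals $1$. In particular, for $K=K_s$ we get $NS(b,b_0)\le CE_s$. □

### 6.6. Proof of Theorem 2

♦ **Upper bound.** The loss is at most $4L^2$ and $r_s(N,n)\ge1/N$. We may therefore assume that $N$ exceeds a constant independent of $n$.

Put $\mathcal L(b')=U_N(b)-U_N(b')$, and take $b_0$ from Lemma 2. Under $\overline{\mathbb P}$, $\mathcal L$ is a log-likelihood ratio. Lemma 1 gives
$$\overline{\mathbb E}e^{\mathcal L(b')/2}\le e^{-cNS(b,b')},\qquad\overline{\mathbb E}e^{-\mathcal L(b_0)}\le e^{CE_s}.$$
By Markov's inequality and a union bound, outside an event of $\overline{\mathbb P}$-probability at most $2e^{-E_s}$, we have $-\mathcal L(b_0)\le CE_s$ and
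$$\tfrac12\mathcal L(b')+cNS(b,b')\le\mathrm{pen}(s')+E_s\qquad\text{for all }s'\text{ and all }b'\in\mathcal G_{s'}.$$
Since $E_s\ge N^{1/(s+2)}$, Proposition 1 bounds the $\mathbb P$-probability of the exceptional event by $C/N$. We work outside this event.

By the definition of the estimator, $\mathcal L(\widehat b)-4\,\mathrm{pen}(\widehat s)\ge\mathcal L(b_0)-4\,\mathrm{pen}(s)$. Hence
$$cNS(b,\widehat b)+\mathrm{pen}(\widehat s)\le2\,\mathrm{pen}(s)+CE_s\le CE_s.$$
For $s'<s$, we have $\mathrm{pen}(s')\ge E_{s'}\ge N^cE_s$. Thus $\widehat s\ge s$ for large $N$. We conclude that
$$\widehat b\in\mathcal B_s,\qquad S(b,\widehat b)\le CE_s/N.$$
Set $\delta=\widehat b-b$.

• *Case $n\ge\log N$.* Here $\Delta\le\Delta_0$. Apply Proposition 2 with $K=\min(K_s,n)$ on each interval, sum the squares, and use (8) on $[0,T]\times\mathbb T$. This gives
$$\|\delta\|^2\le C(1+K^2/n)E_s/N+CK^{-2s}.$$
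If $K_s\le n$, the first term is $C(K_s^2/N+K_s^4/(Nn))\le CK_s^{-2s}$. If $K_s>n$, it is at most
$$Cn^{-2}K_s^6/(Nn)\le Cn^{-2}K_s^{2-2s}\le Cn^{-2s}.$$
In both situations $\|\delta\|^2\le Cr_s(N,n)$.

• *Case $n<\log N$.* Here $K_s>n$, and $E_s/N\le K_s^{2-2s}\le N^{-2/5}$. Apply Theorem 1 (i) and (5) on each interval, with $\Omega^2=cn\log N$. Choose $c$ so small that $e^{2C\Delta\Omega^2}\le N^{1/5}$. Summing the squares and using (8), we get
$$\|\delta\|^2\le CN^{-1/5}+C(n\log N)^{-s}\le Cr_s(N,n).$$

♦ **Lower bound.** We use independent particles, $F(t,x,y)=b(t,x)$, started from the uniform law on $[0,2\pi]$. The drifts below have $H^s$-norm at most $C\kappa$. They satisfy [H1] and [H3] for a small constant $\kappa$.

• *The term $(n^2+n\log N)^{-s}$.* Let $\chi\ne0$ be smooth, $1$-periodic and supported in $(1/3,2/3)+\mathbb Z$. For a large constant $A$, take $m=\lceil A(n^2+n\log N)^{1/2}\rceil$ and
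$$b_\pm(t,x)=\pm\kappa m^{-s}\chi(t/\Delta)\cos(mx).$$
Since $m\ge n$, we have $\|b_\pm\|_{H^s}\le C\kappa$. Also $\|b_+-b_-\|^2\ge c\kappa^2m^{-2s}$.

Starting from $x$, the position after one step is $x+Z_1+Y+Z_2$. Here $Z_1,Z_2$ are the independent $\mathcal N(0,\Delta/3)$ increments over the first and last thirds of the interval. The conditional law of the middle increment $Y$ depends only on the phase $x+Z_1$ modulo $2\pi/m$.

Given $Z_1+Z_2$, the variable $Z_1$ is Gaussian with variance $\Delta/6$. The Fourier series of the wrapped Gaussian shows that the phase is then within $Ce^{-m^2\Delta/12}$ of the uniform law, in total variation. For a uniform phase, $Y$ has the same law under both drifts, because $b_-(t,x)=b_+(t,x+\pi/m)$.

The two transition kernels are thus within $Ce^{-m^2\Delta/12}$ of each other, uniformly in $x$. The total variation distance between the two laws of the data is at most
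$$CNn\,e^{-A^2T(n+\log N)/12}\le\tfrac12.$$
The two-point method gives the lower bound $cm^{-2s}$.

• *The other two terms.* Their sum is at most $2K_s^{-2s}$. If $K_s>n$, then $K_s^2\ge c(n^2+n\log N)$, and the previous bound suffices.

Otherwise, let $m=\lceil K_s\rceil\le n$. For signs $\varepsilon_{k,l}$, set
$$b_\varepsilon(t,x)=\kappa m^{-s-1}\sum_{k=m+1}^{2m}\sum_{l=1}^m\varepsilon_{k,l}\cos(kx)\cos(\pi lt/T).$$
By orthogonality, $\|b_\varepsilon\|_{H^s}\le C\kappa$. If one sign is changed, Lemma 1 bounds the Kullback divergence between the laws of the data by
$$C\kappa^2Nm^{-2s-2}\min(1,n/m^2)\le C\kappa^2.$$
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of at least $c\,m^2m^{-2s-2}\ge cK_s^{-2s}$. □

### 6.7. Proof of Theorem 3

Consider two limit models with parameters in $\Theta_s$ and the same initial density $f_0$. Suppose that their laws $\Pi_1,\Pi_2$ satisfy $\mathcal W_1(\Pi_1,\Pi_2)\le\epsilon$, with $\epsilon>0$ small. In Steps 1 to 3 the interaction functions may differ.

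**Step 1: removal of the linear term.** In either model, the drift is $\alpha(t)x+\partial_xB$, with $B(t,x)=-\beta(t)\mathbb E\,\Phi(x-X(t))$. The variables $X(t)$ are uniformly sub-Gaussian.

By Itô's formula, the $i$-th time derivative of $\mathbb E\,\Phi^{(l)}(x-X(t))$ is a finite sum of terms $\mathbb E[\Phi^{(l')}(x-X(t))P(t,X(t))]$. Here $P$ is a polynomial in derivatives of the drift of time order at most $i-1$. By induction on $i$,
$$|\partial_t^i\partial_x^lB(t,x)|\le Ce^{-cx^2}\qquad\text{for }i\le s,\tag{18}$$
with constants depending also on $l$.

Put $A(t)=\int_0^t\alpha$ and $\tau(t)=\int_0^te^{-2A}$. Let $t(\tau)$ be the inverse function, and set $\ell(\tau)=e^{A(t(\tau))}$, so that $t'=\ell^2$. The process $Y(\tau)=X(t(\tau))/\ell(\tau)$ has unit diffusion coefficient. If $\nu_\tau$ is its law, its drift is
$$\tilde b(\tau,y)=\partial_y\big[B(t(\tau),\ell(\tau)y)\big]=-(\psi_\tau*\nu_\tau)(y),\qquad\psi_\tau(y)=\beta(t(\tau))\,\ell(\tau)\,\phi(\ell(\tau)y).$$
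By (18), $\tilde b$ is admissible on $\mathbb R$ and bounded in $H^s$, uniformly over the class.

By Girsanov's formula and Pinsker's inequality, the law of $Y(\tau)$ given $Y(0)=x$ is within $Ce^{-cx^2}$ of $\mathcal N(x,\tau)$ in total variation.

**Step 2: closeness of the transformed kernels.** Let $\overline D(x,y)$ be the difference of the two conditional distribution functions of $X(T)$ given $X(0)=x$. The transition densities are bounded and the flows are Lipschitz in the initial point, so $\overline D$ is $C$-Lipschitz.

Integrate against $\Pi_1-\Pi_2$ the product of a tent function of width $\eta$ at $x$ and a ramp function of width $\eta$ at $y$. This product is $(C/\eta)$-Lipschitz. The lower bound on $f_0$ gives
$$|\overline D(x,y)|\le C\eta+C\epsilon\eta^{-2}e^{2Lx^2}.$$
Taking $\eta=\epsilon^{1/3}$ yields $|\overline D(x,y)|\le C\epsilon^{1/3}e^{2Lx^2}$.

Take $x^2=1+\log(1/\epsilon)/(12L)$. By Step 1, the two Gaussian laws $\mathcal N(e^{A_j(T)}x,\,e^{2A_j(T)}\tau_j(T))$ are within $C\epsilon^c$ in Kolmogorov distance. Their variances are bounded above and below, so
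$$|A_1(T)-A_2(T)|+|\tau_1(T)-\tau_2(T)|\le C\epsilon^c.\tag{19}$$

Set $\Delta=\min_j\tau_j(T)$, and define $\delta,D,d$ from $\tilde b_1,\tilde b_2$ on $[0,\Delta]$. Given the initial point $x$, (19) shows that $Y_j(\Delta)$ and $e^{-A_1(T)}X_j(T)$ differ by at most $C\epsilon^c(1+|x|)$ in $\mathbb L^1$. Since the densities are bounded, $\sup_y|D(x,y)|\le C\epsilon^ce^{Cx^2}$.

Step 1 also gives $\sup_y|D(x,y)|\le Ce^{-cx^2}$. A weighted geometric mean of these two bounds, together with (5), yields
$$d(x)\le C\epsilon^ce^{-cx^2}.\tag{20}$$
Below, Theorem 1 (ii) is used with $Te^{2LT}$ in place of $T$.

**Step 3: proof of (i).** If $\Pi_1=\Pi_2$, we may let $\epsilon\to0$. Then $\tau_1(T)=\tau_2(T)$ and $d=0$. In Theorem 1 (ii), let $\Omega\to\infty$ and then $\rho\to0$. We obtain $\tilde b_1=\tilde b_2$, and hence $\nu_{1,\tau}=\nu_{2,\tau}$.

The Fourier transforms of $\psi_{1,\tau}$ and $\psi_{2,\tau}$ then agree near zero. They are entire, so $\psi_{1,\tau}=\psi_{2,\tau}$. The ratio $\int y^2\psi_{j,\tau}^2/\int\psi_{j,\tau}^2$ is a constant multiple of $\ell_j(\tau)^{-2}$, and $\ell_j(0)=1$. Therefore $\ell_1=\ell_2$. The two time changes coincide, and (i) follows.

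**Step 4: stability for a known $\phi$.** The densities of $\nu_{j,\tau}$ are bounded. Girsanov's formula and Pinsker's inequality therefore give $\|\nu_{1,\tau}-\nu_{2,\tau}\|_{\rm TV}\le C\|\delta\|$. Write
$$-\delta=(\psi_1-\psi_2)*\nu_1+\psi_2*(\nu_1-\nu_2).\tag{21}$$
The Fourier transform of $\nu_{1,\tau}$ has modulus at least $1/2$ on a fixed interval $[-k_0,k_0]$.

The entire function $\hat\phi$ is not a polynomial, so it has two nonzero Taylor coefficients. These coefficients show that $(\beta,\ell)\mapsto\beta\hat\phi(\cdot/\ell)$ is an injective immersion of $\{\beta\ne0,\ \ell>0\}$ into $\mathbb L^2(-k_0,k_0)$. It is thus bi-Lipschitz on compact sets.

Denote the two inverse time changes by $t_{(1)},t_{(2)}$. By (21) and Plancherel's formula,
$$\|\beta_1\circ t_{(1)}-\beta_2\circ t_{(2)}\|+\|\ell_1-\ell_2\|\le C\|\delta\|.\tag{22}$$
Inserting this in (21) gives $\|\delta\|_{2,1}\le C\|\delta\|$. The last term in Theorem 1 (ii) is therefore absorbed for a small fixed $\rho$. Taking $\Omega^2=c\log(1/\epsilon)$, and using (20) and (8), we get
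$$\|\delta\|\le C(\log(1/\epsilon))^{-s/2}.$$

Since $t_{(j)}'=\ell_j^2$, (22) gives $\sup|t_{(1)}-t_{(2)}|\le C\|\delta\|$. The functions $\beta_j$ and $A_j$ are Lipschitz, and $A_j\circ t_{(j)}=\log\ell_j$. Using (19) for the remaining end interval, we obtain on $[0,T]$
$$\|\beta_1-\beta_2\|^2+\|A_1-A_2\|^2\le C(\log(1/\epsilon))^{-s},\qquad\|\alpha_1-\alpha_2\|^2\le C(\log(1/\epsilon))^{-(s-1)}.\tag{23}$$
The second inequality follows from the first by interpolation, since the $A_j$ are bounded in $H^s$.

**Step 5: proof of (ii).** Model (1) satisfies [H1] with a larger constant. For $N$ independent points of $\mathbb R^2$ with a bounded third moment, the expected $\mathcal W_1$-error of the empirical law is at most $CN^{-1/2}\log N$ (Fournier and Guillin, 2015, Theorem 1). Together with the coupling (9), this gives
$$\mathbb P\big(\mathcal W_1(\widehat\Pi_N,\Pi(\theta,f_0))>N^{-1/3}\big)\le CN^{-1/6}\log N.$$
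By Gronwall's lemma, $\nu\mapsto\Pi(\theta,\nu)$ is Lipschitz for $\mathcal W_1$, uniformly over $\Theta_3$.

Outside the above event and for large $N$, the true parameter is therefore acceptable. The estimator $\widehat\theta$ then belongs to $\Theta_s$ and satisfies $\mathcal W_1(\Pi(\widehat\theta,f_0),\Pi(\theta,f_0))\le2N^{-1/4}$. Inequality (23) and the boundedness of the loss prove (ii).

**Step 6: proof of (iii).** We use an entropy argument in the manner of Mandache (2001). Take $\alpha=0$ and a standard Gaussian $f_0$. By (4), the ratio $p(T,x,y)/g_T(y-x)$ extends holomorphically to $|\mathrm{Im}\,x|,|\mathrm{Im}\,y|<1$, with a bound uniform in $\beta$.

Cover $[-C\sqrt{\log N},C\sqrt{\log N}]^2$ by $O(\log N)$ squares of side $1/2$. On each square, the ratio is determined to precision $N^{-2}$ by $O(\log^2N)$ Taylor coefficients, each rounded to $O(\log N)$ bits. The laws $\Pi$ therefore fall into at most $\exp(C\log^4N)$ classes, each of total variation diameter at most $CN^{-2}$.

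By the Varshamov–Gilbert bound, there are at least $2^{m/8}$ functions $\beta$ with $(0,\beta)\in\Theta_s$ and mutual distances at least $cm^{-s}$. If $m$ is a large multiple of $\log^4N$, two of them lie in the same class.

For these two functions, the laws of $N$ independent pairs are within $C/N$ in total variation. Under one of them, any estimator therefore has error at least $cm^{-s}/2$ with $\overline{\mathbb P}$-probability at least $1/3$. Since $\mathrm{KL}(\overline{\mathbb P},\mathbb P)\le C$, this event has $\mathbb P$-probability at least $c$. This proves (iii). □
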